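# Near-Optimal Dimension Selection for Fine-Tuning State Space Models under Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Dimension Tuning (SDT) adapts a state space model (SSM) by training a few of its states, usually together with low-rank updates of its projection matrices. Existing theory shows that a small update can suffice, but does not say how to find one. We solve this selection problem, up to an absolute constant, for losses that are smooth and strongly convex in the convolution kernels and projection matrices. Such losses remain nonconvex in the SSM parameters. If the condition number is $\kappa$, our algorithm adds $O(\kappa k)$ states and matrix updates of total rank $O(\kappa r)$. It comes within $\varepsilon$ of the best update with $k$ states and total rank $r$. The size of the update does not depend on $\varepsilon$, the model size or the memory length. No realizability or pole separation is assumed. The factor $\kappa$ is necessary for every first-order algorithm unless it makes exponentially many queries in $k/\kappa^2$. If states may only be overwritten, the same accuracy is NP-hard. The size and query bounds extend to selective SSMs whose selection mechanism is frozen.

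## 1 Introduction

SSMs such as S4 (Gu et al., 2022) and Mamba (Gu & Dao, 2023) mix tokens through many small linear recurrences. Galim et al. (2025) studied how to fine-tune these models with few parameters. They proposed SDT, which trains selected channels and states, and combined it with LoRA (Hu et al., 2022) on the projection matrices. They proved an expressivity theorem for a pruning variant of SDT and left optimal selection open.

Selection here is harder than in ordinary sparse optimization. A state contributes a kernel $(ca^t)_{t\ge0}$, and its pole $a$ must be chosen along with its channel. Nearby poles give almost parallel kernels, so restricted eigenvalue conditions fail. This raises three questions.

1. *Can an efficient algorithm match the best sparse update without being told its channels, poles or ranks?*
2. *How much larger must its budget be?*
3. *Is it enough to overwrite existing states?*

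We answer them for losses that are smooth and strongly convex in the kernels and matrices, with condition number $\kappa$.

- **Selection with a Global Guarantee.** With $O(\kappa k)$ added states and total rank $O(\kappa r)$, Algorithm 1 matches every update with $k$ states and total rank $r$, up to $\varepsilon$ (Theorem 2). The number of gradient evaluations is polynomial in $\kappa$ and polylogarithmic in the relative accuracy.
- **A Matching Lower Bound.** An algorithm that accesses the loss through values and gradients needs $\Omega(\kappa k)$ states, or exponentially many queries in $k/\kappa^2$ (Theorem 1).
- **Hardness of Overwriting.** Without added states, near-optimal tuning is NP-hard, even if all states may be retuned and $\kappa$ is close to one (Proposition 1).

## 2 Related Works

**Fine-Tuning and Pruning of SSMs.** The analysis of Galim et al. (2025) follows the expressivity framework of Zeng & Lee (2024). Additional-scan (Yoshimura et al., 2025) appends trainable states, as our updates do. Recent compression methods rank states by energy (Padhy et al., 2026) or reselect poles greedily (arXiv:2612.21828). Our concern is a guarantee against the best update of a given size.

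**Sparse and Low-Rank Optimization.** For sparse vectors, greedy selection inflates the budget by $O(\kappa\log(1/\varepsilon))$ (Shalev-Shwartz et al., 2010). The result closest to ours is that of Axiotis & Sviridenko (2020), who reduce this factor to $O(\kappa)$. On a grid of poles, however, their $\kappa$ is a condition number in the coefficients, which diverges as the grid is refined. For matrix rank, Axiotis & Sviridenko (2021; 2022) obtain the factors $O(\kappa^2)$ and $O(\kappa+\log(1/\varepsilon))$. Theorem 2 gives $O(\kappa)$ in that case too. Our use of two kinds of approximate projection follows Hegde et al. (2015).

**Choosing Poles.** Known approaches include locally optimal interpolation (Gugercin et al., 2008), atomic norms (Shah et al., 2012), and gradient descent under conditions on the true poles (Hardt et al., 2018). Our rule for adding a pole is that of adaptive Fourier decomposition (Qian & Wang, 2011). We analyze it with a dual form of an inequality of Pekarskii (1985). Our compression step combines a trace relaxation (Fazel et al., 2001) with the Hankel-norm construction of Adamjan et al. (1971) and Glover (1984). Baratchart et al. (2016) relate that theory to least-squares approximation. We prove the versions that we need.

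## 3 Preliminaries

### 3.1 State Space Models

An S4 channel convolves its input with a kernel $g_t=cA^tb$, $t\ge0$. We identify the kernel with $g(z)=\sum_t g_tz^t$. Let $H^2$ be the Hilbert space of such series with real coefficients and $\|g\|^2=\sum_tg_t^2<\infty$.

The *order* of $g$ is the smallest dimension of a real realization $(A,b,c)$ with $A$ stable, meaning that its eigenvalues lie in the open unit disk. These eigenvalues are the *poles*, and a conjugate pair counts as two states. An arbitrarily small perturbation makes $A$ diagonalizable over $\mathbb C$, so our guarantees also hold for complex diagonal SSMs.

A Blaschke product of degree $n$ is a function
$$\Theta(z)=\prod_{i=1}^n\frac{z-a_i}{1-\bar a_iz},\qquad |a_i|<1.$$
We always take its zeros to be closed under conjugation. Let $K_\Theta=H^2\ominus\Theta H^2$, with orthogonal projection $P_\Theta$. We use the following standard facts (Garcia et al., 2016).

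- The space $K_\Theta$ has dimension $n$. A kernel has order at most $n$ exactly when it lies in such a space.
- We have $K_{\Theta\Theta'}=K_\Theta\oplus\Theta K_{\Theta'}$, and multiplication by $\Theta$ is an isometry.
- For $|\zeta|=1$, the function $Q_\zeta(z)=\frac{\Theta(z)-\Theta(\zeta)}{z-\zeta}$ has squared Hardy norm $|\Theta'(\zeta)|$. The mean of $|\Theta'|$ over the unit circle is $n$.

### 3.2 Parameter-Efficient Fine-Tuning

**Updates.** An update $\theta=(g_1,\dots,g_D,W_1,\dots,W_J)$ adds $g_d$ to the frozen kernel of channel $d$, and $W_j$ to the $j$-th frozen matrix. The channels and matrices may come from different layers. Set
$$\|\theta\|^2=\sum_d\|g_d\|^2+\sum_j\|W_j\|_F^2,\qquad 
\operatorname{size}(\theta)=\Big(\sum_d\operatorname{ord}g_d,\ \sum_j\operatorname{rank}W_j\Big).$$
Sizes are compared coordinatewise. The kernel $g_d$ is implemented by appending $\operatorname{ord}g_d$ states to channel $d$.

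Retuning a state removes one exponential and inserts another. Hence any SDT update that changes or prunes $k$ states, combined with LoRA of total rank $r$, has size at most $(2k,r)$.

**Assumption 1.** The loss $\mathcal L$ is differentiable. For known constants $0<\mu\le M$ and all $\theta,\theta'$,
$$\tfrac\mu2\|\theta'-\theta\|^2\le \mathcal L(\theta')-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\le\tfrac M2\|\theta'-\theta\|^2 .$$
We write $\kappa=M/\mu$.

**Examples.**

1. Take an S4 module followed by a frozen matrix $W$ with nonzero columns $w_d$, under mean squared error. Suppose the input is stationary with spectral density between $\alpha I$ and $\beta I$, where $\alpha>0$. The quadratic part of the loss lies between $\alpha$ and $\beta$ times $\sum_d\|w_d\|^2\|g_d\|^2$. After rescaling the channels, $\kappa\le\beta/\alpha$, whatever $W$, the frozen poles and the target are.
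2. Linearize a deep model in its kernels and matrices, and apply a smooth convex loss on a finite dataset. Adding $\frac\mu2\|\theta\|^2$ gives Assumption 1. The dependence on the poles is not linearized.
3. If $\ell$ has a $\beta$-Lipschitz gradient, convex or not, then $\ell+\beta\|\theta\|^2$ has $\kappa\le3$.

**Supports.** A *support* is a subspace
$$V=\{\theta: g_d\in K_{\Theta_d}\text{ for all }d,\ \operatorname{range}W_j\subseteq U_j\text{ for all }j\}.$$
Its size is $(\sum_d\deg\Theta_d,\sum_j\dim U_j)$, and $P_V$ denotes the orthogonal projection onto it. Each $\theta$ of finite size lies in a support $V(\theta)$ of the same size. The support $V\vee V^\star$ is defined by $\Theta_d\Theta_d^\star$ and $U_j+U_j^\star$. It contains $V+V^\star$.

## 4 Limitations of Dimension Selection

**Warmup Can Miss the Useful Channel.** SDT selects the dimensions whose state matrices move most during a warmup. Consider two channels with one state each and frozen kernel $1$. Give the tuned kernels $f_1,f_2$ the loss
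$$\|f_1-1-10z^2\|^2+\|f_2-1-\delta z\|^2,$$
which has $\kappa=1$. The parameters of channel 1 have zero gradient, so a gradient descent warmup moves only channel 2. Tuning channel 2 gains at most $\delta^2$. Moving the pole of channel 1 to $1/\sqrt2$ and refitting its readout gains $17$.

**Overwriting States Is Hard.** Call an update *in-place* if it leaves the number of states in each channel unchanged.

**Proposition 1 (Hardness of In-Place Tuning).** *Suppose each of $D$ channels has one real state, and all states may be retuned. For explicit quadratic losses with $\kappa\le1+D^{-2}$, it is NP-hard to find an in-place update whose loss is within $2/(243D^3)$ of the in-place infimum.*

We therefore allow added states. The next result bounds from below how many are needed.

**Theorem 1 (Lower Bound on the Budget).** *Let $\kappa\ge2$, $k\ge1$ and $D=k\lceil120\kappa^4\rceil$. There is a distribution over losses on $D$ channels, each satisfying Assumption 1 with $M/\mu=\kappa$, with the following properties.*

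1. *For each loss, some update of total order $k$ lowers it by at least $(\kappa-1)k/6$.*
2. *Let a randomized algorithm make at most $Q$ evaluations of $(\mathcal L,\nabla\mathcal L)$ and return an update of total order at most $K$. With probability at least $1-(Q+1)e^{-k/(4\kappa^2)}$, this update lowers the loss by at most $K/2$.*

On that event, matching the best $k$-state update within $\varepsilon$ requires $K\ge(\kappa-1)k/3-2\varepsilon$. Both proofs are in Sec. A.

## 5 Dimension Selection by Growing and Compressing

We first bound the gain of $k$ states by the gain of a single state. This yields a procedure that grows an update. We then alternate growth with compression, so that the size does not increase with the accuracy. The budget $(k,r)$ is fixed throughout, and the proofs are in Sec. B.

### 5.1 Understanding the Gain of a Single State

The largest correlation of $F\in H^2$ with a complex one-state kernel of unit norm is
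$$\gamma(F)=\sup_{|a|<1}\sqrt{1-|a|^2}\,|F(a)|.$$

**Lemma 1 (One State Controls Many).** *For every $F\in H^2$ and every Blaschke product $\Theta$,*
$$\|P_\Theta F\|^2\le64\,\deg(\Theta)\,\gamma(F)^2.$$

An orthonormal dictionary would satisfy this inequality with constant $1$. Exponentials lose only an absolute constant, however tightly their poles cluster.

Define $\mathrm{Select}(V,G)$, for a support $V$ and a gradient $G$, as follows.

1. Repeat $128k$ times:
   - Write the kernel components of $G$ as $G_d=P_{\Theta_d}G_d+\Theta_dF_d$.
   - Choose $(d,a)$ with $(1-|a|^2)|F_d(a)|^2\ge\frac12\max_{d'}\gamma(F_{d'})^2$.
   - Append $a$ to the zeros of $\Theta_d$, together with $\bar a$ if $a$ is not real.
2. For the matrix components $G_j$, find the $r$ largest singular values among all the matrices $(I-P_{U_j})G_j$. Add the corresponding left singular vectors to the spaces $U_j$.

**Lemma 2 (Selection).** *The output $V^+\supseteq V$ has size at most $\operatorname{size}(V)+(256k,r)$. For every support $V^\star$ of size at most $(k,r)$,*
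$$\|P_{V^+}G\|^2\ge\tfrac12\|P_{V\vee V^\star}G\|^2.$$

### 5.2 Dimension Selection Algorithm

Fix a tolerance $\xi>0$, and let $n=\lceil240\kappa\rceil$.

**Growing.** To *refit* $\theta$ on $V$, apply the step $\theta\leftarrow\theta-P_V\nabla\mathcal L(\theta)/M$ at least once, and continue until $\|P_V\nabla\mathcal L(\theta)\|^2\le2\mu\xi$.

The procedure $\mathrm{Grow}(\theta)$ first refits $\theta$ on $V_0=V(\theta)$ to obtain $\theta_0$. For $j=0,\dots,n-1$, it sets $V_{j+1}=\mathrm{Select}(V_j,\nabla\mathcal L(\theta_j))$ and refits $\theta_j$ on $V_{j+1}$ to obtain $\theta_{j+1}$. It returns $\theta_n$.

**Lemma 3 (Growth).** *Under Assumption 1, let $V^\star$ have size at most $(k,r)$, and let $u\in V(\theta)\vee V^\star$. Then*
$$\mathcal L(\mathrm{Grow}(\theta))\le\mathcal L(u)+\frac{\mu}{60}\|\theta-u\|^2+\xi.$$

**Compressing.** The second procedure solves one semidefinite program and does not evaluate the loss.

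**Lemma 4 (Compression).** *Given $\theta$ of finite size, one can compute an update $\mathrm{Compress}(\theta)$ of size at most $(2k,r)$ such that*
$$\|\theta-\mathrm{Compress}(\theta)\|^2\le2\|\theta-\theta^\star\|^2+\xi/\mu$$
*for every $\theta^\star$ of size at most $(k,r)$.*

> **Algorithm 1: Grow-and-Compress Dimension Selection**
>
> **Input:** budget $(k,r)$, accuracy $\varepsilon$, constants $\mu,M$.
>
> 1. Set $\Gamma=\|\nabla\mathcal L(0)\|^2/(2\mu)$, $\xi=\varepsilon/8$, $R=\lceil\log_2(2+2\Gamma/\varepsilon)\rceil$ and $\theta^0=0$.
> 2. For $i=0,\dots,R-1$:
>    - Store the candidate $\eta^i=\mathrm{Grow}(\theta^i)$.
>    - Let $\theta^{i+1}$ be whichever of $\theta^i$ and $\mathrm{Grow}(\mathrm{Compress}(\theta^i))$ has lower loss.
> 3. Return the update of lowest loss among $\eta^0,\dots,\eta^{R-1},\theta^R$.

### 5.3 Guarantee for States Combined with LoRA

**Theorem 2 (Near-Optimal Dimension Selection).** *There is an absolute constant $C$ with the following property. Under Assumption 1, for all $k,r\ge0$ and $\varepsilon>0$, Algorithm 1 returns an update $\hat\theta$ with*
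$$\operatorname{size}(\hat\theta)\le(C\kappa k,\ C\kappa r),\qquad 
\mathcal L(\hat\theta)\le\inf_{\operatorname{size}(\theta)\le(k,r)}\mathcal L(\theta)+\varepsilon .$$
*It makes $O(\kappa^2\lambda^2)$ evaluations of $(\mathcal L,\nabla\mathcal L)$, where $\lambda=\log(2\kappa(1+\Gamma/\varepsilon))$.*

*Suppose also that the kernel components of each gradient are returned as state space realizations of total dimension at most $n_G$. Then the remaining work is polynomial in $n_G,D,k,r,\kappa,\lambda$ and the number of matrix entries, counting exact real arithmetic operations and eigenvalue computations.*

Running the algorithm with budget $(2k,r)$ thus competes with every choice of $k$ SDT states and total LoRA rank $r$, each trained to global optimality. For Example 2 on sequences of length $T$, one can take $n_G=DT+C\kappa k$.

The proof separates two cases. If $\theta^i$ is close to a good sparse update, then compression loses little, and the round halves the loss gap. If it is far away, strong convexity makes their midpoint better than the sparse update, and the candidate $\eta^i$ already succeeds. Candidates are never grown again, so their states do not accumulate.

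### 5.4 Extension to S6

Fix the input of an S6 module and its selective quantities $B_t,C_t,\Delta_t$. Its output is
$$y_t^{(d)}=\sum_i\sum_{s\le t}C_{t,i}\,e^{A_i^{(d)}\tau^{(d)}_{s,t}}\,\Delta_s^{(d)}B_{s,i}\,x_s^{(d)},\qquad\tau^{(d)}_{s,t}=\sum_{s<j\le t}\Delta_j^{(d)},$$
where $A_i^{(d)}<0$. An update adds a function $g_{d,i}(\tau)$ to $e^{A_i^{(d)}\tau}$. Each exponential in $g_{d,i}$ is one extra state, possibly complex, with its own scalar gain. This state shares $\Delta^{(d)}$, $B_{\cdot,i}$ and $C_{\cdot,i}$. We measure updates by the Sobolev norm $\|g\|=\|g-g'\|_{L^2(0,\infty)}$.

**Corollary 1 (Selection for S6 with Frozen $B,C,\Delta$).** *Let $\mathcal L$ be a convex function, with Lipschitz gradient, of the module's outputs on a finite dataset, plus $\frac\mu2\sum_{d,i}\|g_{d,i}\|^2$. Then Assumption 1 holds with some $\kappa$. Using $O(\kappa^2\lambda^2)$ evaluations, Algorithm 1 finds $O(\kappa k)$ extra states whose loss exceeds by at most $\varepsilon$ that of any retuning of $k$ entries of $A$ to negative values.*

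## 6 Discussion

Under Assumption 1, the worst-case price of query-efficient dimension selection is a factor $\Theta(\kappa)$ in the budget. The lower bound already holds when the useful poles are known and only the channels must be found. Having to find the poles as well costs only an absolute constant.

**Limitations & Future Works.** Assumption 1 does not cover general end-to-end training of a deep nonlinear model. Our proof gives $C=1.3\times10^5$, which we have not optimized, and we report no experiments. The returned poles may be complex even when the best update has real poles. We do not analyze bit complexity, and for S6 we bound only the size and the number of evaluations. Guarantees with real poles, or with a trainable selection mechanism, remain open.

# Appendix

## A Details of Sec. 4: Limitations of Dimension Selection

### A.1 Hardness of In-Place Tuning

*Proof of Proposition 1.* We reduce from Max-Cut (Garey et al., 1976). Take a graph on $D$ vertices with edge set $E$. Let $f_d$ be the tuned kernel of channel $d$, and let $q_d$ be its coefficient of $z$. With $\omega=1/(4D^3)$, set
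$$\mathcal L=\sum_d\|f_d-z^2\|^2+\omega\sum_{\{d,e\}\in E}q_dq_e .$$
The adjacency matrix has norm at most $D$, so $\kappa\le(2+\omega D)/(2-\omega D)\le1+D^{-2}$.

**One channel.** Write a one-state kernel as $f=w\sqrt{1-a^2}/(1-az)$. Put $y=a^2$ and $\phi=y\sqrt{1-y}$. Then
$$\|f-z^2\|^2=1-\phi^2+(w-\phi)^2=\tfrac{23}{27}+\big(y-\tfrac23\big)^2\big(y+\tfrac13\big)+(w-\phi)^2 .$$
The two minimizers have $q=\pm v$, where $v^2=8/243$. In general, let $\sigma\in\{\pm1\}$ be the sign of $a$. Then
$$q=(w-\phi)a\sqrt{1-y}+\sigma y^{3/2}(1-y).$$
The function $y^{3/2}(1-y)$ is $1$-Lipschitz on $[0,1]$, so $|q-\sigma v|\le|w-\phi|+|y-\frac23|$. By Cauchy–Schwarz,
$$\|f-z^2\|^2\ge\tfrac{23}{27}+\tfrac14(q-\sigma v)^2.$$

**All channels.** Let $\delta_d=q_d-\sigma_dv$ and $S(\sigma)=\sum_E\sigma_d\sigma_e=|E|-2\operatorname{cut}(\sigma)$. Then
$$\mathcal L-\tfrac{23D}{27}\ge\omega v^2S(\sigma)+\Big(\tfrac14-\tfrac{\omega D}2\Big)\|\delta\|^2-\omega vD^{3/2}\|\delta\|\ge\omega v^2\big(S(\sigma)-\tfrac12\big).$$
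The last step uses $\omega D/2\le1/8$ and minimizes over $\|\delta\|$. Conversely, for every $\sigma$, the single-channel minimizers attain $\mathcal L-\frac{23D}{27}=\omega v^2S(\sigma)$.

An update within $\omega v^2=2/(243D^3)$ of the infimum therefore has $S(\sigma)\le\min S+\frac32$. Values of $S$ differ by multiples of $2$, so $\sigma$ is a maximum cut. ∎

### A.2 Lower Bound on the Budget

*Proof of Theorem 1.* We hide a set of useful channels, in the spirit of Nemhauser & Wolsey (1978). Let $t=1/(\kappa-1)$. Split the channels into $k$ groups of size $m=\lceil120\kappa^4\rceil$, and choose one channel from each group, uniformly and independently. Let $s$ be the unit vector with $g_d(z)=k^{-1/2}$ on the chosen channels and $g_d=0$ elsewhere. Define
$$\mathcal L_0(\theta)=\tfrac12\|\theta\|^2-\sum_dg_d(0),\qquad\psi(\theta)=\langle s,\theta\rangle-t\|\theta\|,\qquad\mathcal L=\mathcal L_0-\tfrac{1-t}2\max(\psi,0)^2 .$$

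**Conditioning.** Where $\psi>0$, put $e=\theta/\|\theta\|$. There the Hessian of $\psi^2/2$ is
$$(s-te)\otimes(s-te)-\frac{t\psi}{\|\theta\|}(I-e\otimes e).$$
Since $\langle s,e\rangle>t$, we have $\|s-te\|\le1$. Also $\psi\le\|\theta\|$, so this Hessian lies between $-tI$ and $I$. The function $\psi$ is concave, so along any line $\mathcal L$ is $C^1$ and piecewise $C^2$. Assumption 1 therefore holds with $\mu=t$ and $M=1+t$, whose ratio is $\kappa$.

**Statement 1.** For $\rho>0$, the update $\rho s$ has order $k$, and
$$\mathcal L(\rho s)=\tfrac12\big(1-(1-t)^3\big)\rho^2-\rho\sqrt k\le\tfrac{3t}2\rho^2-\rho\sqrt k.$$
The minimum of the right side is $-k/(6t)$, while $\mathcal L(0)=0$.

**Statement 2.** Fix $\theta$ with $\|\theta\|=1$. Call channel $d$ *large* if $|g_d(0)|>t/(2\sqrt k)$. There are at most $4k/t^2$ large channels. If $N$ of them are chosen, then $\langle s,\theta\rangle\le t/2+\sqrt{N/k}$. So $\psi(\theta)>0$ requires $N>t^2k/4$.

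The variable $N$ is a sum of independent indicators with mean at most $4k/(t^2m)$. The Chernoff bound gives
$$\Pr[\psi(\theta)>0]\le\Big(\frac{16\,\mathrm e}{t^4m}\Big)^{t^2k/4}\le \mathrm e^{-k/(4\kappa^2)}.$$
By homogeneity, this holds for every fixed $\theta$.

Fix the algorithm's randomness and run it on $\mathcal L_0$. Its queries and its output are then independent of $s$. With the stated probability, all these points have $\psi\le0$. At such points $\mathcal L$ and $\mathcal L_0$ have the same value and gradient, so the run on $\mathcal L$ is identical. The output has at most $K$ nonzero kernels, and each contributes at least $-\frac12$ to $\mathcal L_0$. ∎

## B Details of Sec. 5: Growing and Compressing

### B.1 Selection

*Proof of Lemma 1.* We represent a derivative by a squared reproducing kernel, as in Baranov (2005). Let $d\alpha$ and $dm$ be normalized area and arc length on the unit disk and circle. Take $g\in K_\Theta$. Since $\int|z|^{2t}d\alpha=1/(t+1)$,
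$$|\langle F,g\rangle|=\Big|\int F\,\overline{(zg)'}\,d\alpha\Big|\le\gamma(F)\int\frac{|(zg)'(z)|}{\sqrt{1-|z|^2}}\,d\alpha(z).\tag{1}$$
By Cauchy's formula,
$$(zg)'(z)=\int\frac{g(\zeta)}{(1-z\bar\zeta)^2}\,dm(\zeta)=\int g(\zeta)\Big(\frac{1-\Theta(z)\overline{\Theta(\zeta)}}{1-z\bar\zeta}\Big)^2dm(\zeta).$$
The second equality holds because the additional terms pair $g$ with analytic multiples of $\Theta$. Hence
$$|(zg)'(z)|\le\int|g(\zeta)|\,|Q_\zeta(z)|^2\,dm(\zeta).\tag{2}$$

Consider the mean of $|Q_\zeta|^2$ on the circle $1-|z|^2=s$. It is at most $|\Theta'(\zeta)|$, the squared Hardy norm of $Q_\zeta$. It is also at most $4/s$, since $|Q_\zeta(z)|\le2/|z-\zeta|$ and the mean of $|z-\zeta|^{-2}$ is $1/s$. Therefore
$$\int\frac{|Q_\zeta(z)|^2}{\sqrt{1-|z|^2}}\,d\alpha(z)\le\int_0^\infty\min\Big(|\Theta'(\zeta)|,\frac4s\Big)\frac{ds}{\sqrt s}=8\sqrt{|\Theta'(\zeta)|}.\tag{3}$$
Combining (1)–(3) with Cauchy–Schwarz gives
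$$|\langle F,g\rangle|\le8\gamma(F)\int|g|\sqrt{|\Theta'|}\,dm\le8\gamma(F)\sqrt{\deg\Theta}\,\|g\|.$$
Take $g=P_\Theta F$. ∎

*Proof of Lemma 2.* The size bound is immediate. The squared norms split into kernel and matrix parts, which we treat separately.

**Kernels.** Assume $k\ge1$, as otherwise there is nothing to prove. Let $p^\star$ be the kernel part of $\|P_{V\vee V^\star}G\|^2$. After $i$ repetitions, let $p_i=\sum_d\|P_{\Theta_d}G_d\|^2$ and $\gamma_i=\max_d\gamma(F_d)$. The spaces only grow, so Lemma 1 gives
$$p^\star\le\sum_d\|P_{\Theta_d\Theta_d^\star}G_d\|^2=p_i+\sum_d\|P_{\Theta_d^\star}F_d\|^2\le p_i+64k\gamma_i^2 .$$
The next repetition multiplies one $\Theta_d$ by a factor $\Psi$ that vanishes at $a$. The complexification of $K_\Psi$ contains the unit vector $\sqrt{1-|a|^2}/(1-\bar az)$. Thus
$$p_{i+1}-p_i=\|P_\Psi F_d\|^2\ge(1-|a|^2)|F_d(a)|^2\ge\frac{\gamma_i^2}2\ge\frac{p^\star-p_i}{128k}.$$
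It follows that $p_{128k}\ge(1-1/\mathrm e)\,p^\star\ge p^\star/2$.

**Matrices.** Write $U_j+U_j^\star=U_j\oplus U_j'$ with $U_j'\perp U_j$ and $\sum_j\dim U_j'\le r$. By Ky Fan's principle, the chosen singular vectors capture at least $\sum_j\|P_{U_j'}G_j\|_F^2$. ∎

### B.2 Growth

*Proof of Lemma 3.* Let $\delta=\|\theta-u\|$, $G=\nabla\mathcal L(\theta_j)$ and $e_j=\mathcal L(\theta_j)-\mathcal L(u)-\xi$. Decompose $\theta_j-u=v+w$ with $v\in V_j$ and $w\perp V_j$. Then $w\in V_j\vee V^\star$. Since $\theta\in V_j$, we also have $\|w\|=\operatorname{dist}(u,V_j)\le\delta$.

By strong convexity,
$$\mathcal L(\theta_j)-\mathcal L(u)\le\langle G,v\rangle-\tfrac\mu2\|v\|^2+\langle G,w\rangle\le\frac{\|P_{V_j}G\|^2}{2\mu}+\delta\,\|P_{V_j\vee V^\star}G\|.$$
The stopping rule of the refit then gives $e_j\le\delta\|P_{V_j\vee V^\star}G\|$.

The first step of the next refit lowers the loss by at least $\|P_{V_{j+1}}G\|^2/(2M)$, and later steps do not raise it. If $e_n\le0$, we are done. Otherwise all $e_j$ are positive and $\delta>0$. Lemma 2 gives
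$$e_{j+1}\le e_j-\frac{e_j^2}{4M\delta^2},\qquad\text{and hence}\qquad\frac1{e_{j+1}}\ge\frac1{e_j}+\frac1{4M\delta^2}.$$
So $e_n\le4M\delta^2/n\le\mu\delta^2/60$. ∎

### B.3 Compression

The following lemma is a weighted form of Glover's construction.

**Lemma 5 (Rounding).** *Let $g(z)=c(I-zA)^{-1}b$, where $A$ is stable and $AA^\top+bb^\top=I$. Let $Y$ be symmetric with $Z=Y-AYA^\top\succ0$, and suppose $I-Y$ has $m$ positive eigenvalues. Then one can construct a kernel $h$ of order at most $m$ with $\|g-h\|^2\le cYc^\top$.*

*Proof.* Write $I-Y=U_+U_+^\top-U_-U_-^\top$, where $U_+$ has $m$ columns. Put
$$N=[\,U_+,\ AU_-,\ Z^{1/2}\,],\qquad N'=[\,AU_+,\ U_-,\ b\,].$$
The identity $(I-Y)-A(I-Y)A^\top=bb^\top-Z$ says that $NN^\top=N'N'^\top$. Call this positive definite matrix $S$. Then $\Omega=N^\top S^{-1}N'$ is a contraction, and $N\Omega=N'$.

Partition $\Omega$ into $2\times2$ blocks, grouping the first two blocks of $N$ and of $N'$. We have $\|\Omega_{11}\|<1$, because $[U_+,AU_-][U_+,AU_-]^\top=S-Z\prec S$.

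**Error.** For $|z|=1$, let $\Lambda=\operatorname{diag}(zI_m,z^{-1}I)$, and define
$$x=\begin{pmatrix}x^+\\x^-\end{pmatrix}=(I-\Omega_{11}\Lambda)^{-1}\Omega_{12},\qquad\phi=\Omega_{21}\Lambda x+\Omega_{22}.$$
Then $\Omega\binom{\Lambda x}{1}=\binom x\phi$. Since $\Lambda$ is unitary, $\|\phi(z)\|\le1$. Multiplying the same identity by $N$ and rearranging gives
$$b=(I-zA)(U_+x^+-z^{-1}U_-x^-)+Z^{1/2}\phi .$$
Set $\tilde h=c(U_+x^+-z^{-1}U_-x^-)$. Then $g-\tilde h=c(I-zA)^{-1}Z^{1/2}\phi$, so
$$\|g-\tilde h\|_{L^2}^2\le\sum_{t\ge0}cA^tZ(A^\top)^tc^\top=cYc^\top .$$
Let $h$ retain the Fourier coefficients of $\tilde h$ with nonnegative index. This does not increase the distance to $g$.

**Order.** The Fourier coefficients of $x$ are real and satisfy
$$x_t=\Omega_{11}\begin{pmatrix}x^+_{t-1}\\x^-_{t+1}\end{pmatrix}\qquad(t\ge1).$$
Since $\|\Omega_{11}\|<1$, this system has a unique square-summable solution for each $x_0^+\in\mathbb R^m$. The solution depends linearly on $x_0^+$, so we may write $x_1^+=\hat Ax_0^+$ and $x_1^-=\hat Kx_0^+$.

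Uniqueness and shift invariance give $x_{t+1}^+=\hat Ax_t^+$ and $x_{t+1}^-=\hat Kx_t^+$ for all $t\ge0$. All these solutions are square-summable, so $\hat A$ is stable. Finally, $h_t=c(U_+-U_-\hat K)\hat A^tx_0^+$, which has order at most $m$. ∎

*Proof of Lemma 4.* For the matrices, keep the $r$ largest singular values among all the $W_j$. This is optimal by the Eckart–Young theorem.

Let $\nu$ be the total order of the kernels. We may assume $1\le k<\nu$, since otherwise we return zero or the kernels themselves. Using the controllability Gramian, choose minimal realizations with $A_dA_d^\top+b_db_d^\top=I$. Consider the semidefinite program
$$\begin{aligned}\text{minimize}\quad&\sum_dc_dY_dc_d^\top\\ \text{subject to}\quad&Y_d\succeq A_dY_dA_d^\top,\quad X_d\succeq0,\quad X_d+Y_d\succeq I,\\ &\sum_d\operatorname{tr}X_d\le k,\quad\sum_d\operatorname{tr}Y_d\le3\nu .\end{aligned}\tag{4}$$

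**Relaxation.** Suppose $g_d^\star\in K_{\Theta_d^\star}$ with $\sum_d\deg\Theta_d^\star\le k$. Define $R_df=\sum_tf_tA_d^tb_d$ for $f\in H^2$. Then
$$R_dR_d^*=I,\qquad R_d(zf)=A_dR_df,\qquad g_d=R_d^*c_d^\top.$$
Set $X_d=R_dP_{\Theta_d^\star}R_d^*$ and $Y_d=I-X_d$. Then $0\preceq X_d\preceq I$ and $\operatorname{tr}X_d\le\deg\Theta_d^\star$.

We have $Y_d=R_d\Pi R_d^*$ and $A_dY_dA_d^\top=R_d\Pi'R_d^*$, where $\Pi$ and $\Pi'$ project onto $\Theta_d^\star H^2$ and its subspace $z\Theta_d^\star H^2$. So this point is feasible. Its value is
$$\sum_d\operatorname{dist}(g_d,K_{\Theta_d^\star})^2\le\sum_d\|g_d-g_d^\star\|^2.$$

**Rounding.** Take a strictly feasible point of (4) whose value is within $\xi/(2\mu)$ of the minimum. Sec. B.5 shows how to find one. Since $I-2Y_d\preceq2X_d-I$, the matrix $I-2Y_d$ has at most $2\operatorname{tr}X_d$ positive eigenvalues. Apply Lemma 5 with $2Y_d$ in each channel. The total order is at most $2k$, and the squared error is at most $2\sum_d\|g_d-g_d^\star\|^2+\xi/\mu$. ∎

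### B.4 Accuracy and Size

*Proof of Theorem 2, first part.* Fix $\theta^\star$ of size at most $(k,r)$. Put
$$E_i=\mathcal L(\theta^i)-\mathcal L(\theta^\star),\qquad\rho_i=\|\theta^i-\theta^\star\|.$$
Strong convexity gives $E_0\le\Gamma$.

*(Case 1: $\mu\rho_i^2\ge5E_i$ for some $i<R$.)* The midpoint $u=(\theta^i+\theta^\star)/2$ lies in $V(\theta^i)\vee V(\theta^\star)$. By strong convexity,
$$\mathcal L(u)\le\mathcal L(\theta^\star)+\frac{E_i}2-\frac{\mu\rho_i^2}8.$$
Since $\|\theta^i-u\|=\rho_i/2$, Lemma 3 gives
$$\mathcal L(\eta^i)-\mathcal L(\theta^\star)\le\Big(\frac1{10}-\frac18+\frac1{240}\Big)\mu\rho_i^2+\xi\le\varepsilon .$$

*(Case 2: $\mu\rho_i^2<5E_i$ for all $i<R$.)* Let $h=\mathrm{Compress}(\theta^i)$. By Lemma 4,
$$\mu\|h-\theta^\star\|^2\le2\mu\rho_i^2+2\mu\|h-\theta^i\|^2\le6\mu\rho_i^2+2\xi\le30E_i+2\xi .$$
Lemma 3, started at $h$ with $u=\theta^\star$, gives $E_{i+1}\le E_i/2+2\xi$. Hence $E_R\le2^{-R}\Gamma+4\xi\le\varepsilon$.

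In both cases $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)+\varepsilon$. The algorithm does not depend on $\theta^\star$, so we may take the infimum.

Each call to Grow adds at most $(256nk,nr)$ to the size. Every $\theta^i$ is zero or the result of one call after a compression, and each $\eta^i$ uses one further call. The output therefore has size at most $((2+512n)k,(1+2n)r)$. Since $n\le241\kappa$, we can take $C=1.3\times10^5$. ∎

### B.5 Runtime Analysis

*Proof of Theorem 2, second part.*

**Evaluations.** We have $\mathcal L(\theta^i)\le\mathcal L(0)$, so $\|\theta^i\|^2\le8\Gamma/\mu$. Lemma 4 with $\theta^\star=0$ then gives $\|\mathrm{Compress}(\theta^i)\|^2=O((\Gamma+\xi)/\mu)$. Every refit therefore starts within $O(\kappa(\Gamma+\xi))$ of the minimum loss.

Each step multiplies $\mathcal L-\min_V\mathcal L$ by at most $1-1/\kappa$. Also $\|P_V\nabla\mathcal L\|^2\le2M(\mathcal L-\min_V\mathcal L)$. So a refit takes $O(\kappa\lambda)$ steps, and there are $O(nR)=O(\kappa\lambda)$ refits.

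**Finding a pole.** If $F\ne0$ has order $\nu$, Lemma 1 gives $\|F\|^2/(64\nu)\le\gamma(F)^2\le\|F\|^2$. It suffices to test $O(\log(2\nu))$ dyadic thresholds for $(1-|a|^2)|F(a)|^2$. Each test consists of two polynomial inequalities of degree $O(\nu)$ in two real variables. It can be decided, and a solution found, in $\nu^{O(1)}$ operations (Basu et al., 2006).

**Solving (4).** Let $Q_d=\sum_t(A_d^\top)^tA_d^t$. Replace the variable $Y_d$ by
$$\tilde Z_d=Q_d^{1/2}(Y_d-A_dY_dA_d^\top)Q_d^{1/2}.$$
The inverse map $\tilde Z_d\mapsto Y_d$ is positive and preserves the trace, so it does not increase the trace norm. Consider the point
$$\tilde Z_d=Q_d^{1/2}b_db_d^\top Q_d^{1/2}+I,\qquad X_d=\tfrac k{2\nu}I.$$
It has $Y_d\succeq I$ and $\sum_d\operatorname{tr}Y_d=2\nu$, so every constraint holds with slack at least $1/(2\nu)$.

The feasible set thus contains a ball of radius $\nu^{-O(1)}$ and lies in a ball of radius $O(\nu)$. The objective takes values in $[0,3\nu\|\theta\|^2]$. The ellipsoid method reaches the required accuracy in a number of operations polynomial in $\nu$ and $\lambda$. Mixing its output with a small multiple of the displayed point makes it strictly feasible.

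All other steps are linear algebra or partial fraction expansions of polynomial size. ∎

### B.6 Extension to S6

*Proof of Corollary 1.* The map $g\mapsto\varphi=g-g'$ is a bijection from the Sobolev space $W^{1,2}(0,\infty)$ onto $L^2(0,\infty)$. Its inverse is $g(\tau)=\int_\tau^\infty e^{\tau-\sigma}\varphi(\sigma)\,d\sigma$, so $|g(\tau)|\le\|g\|/\sqrt2$. The outputs on a finite dataset are therefore continuous affine functions of the update, and Assumption 1 follows.

Expand $\varphi$ in the orthonormal Laguerre basis $\sqrt2e^{-\tau}L_t(2\tau)$, $t\ge0$. This identifies the space of functions $g$ isometrically with $H^2$. Recall that $\int_0^\infty e^{-sx}L_t(x)\,dx=(s-1)^t/s^{t+1}$. For $\operatorname{Re}p<0$, it follows that $g=e^{p\tau}$ maps to the sequence
$$(\sqrt2\,a^t)_{t\ge0},\qquad a=\frac{p+1}{p-1}.$$
The map $p\mapsto a$ is a bijection from the open left half-plane to the unit disk. Sums of exponentials thus correspond to diagonal realizations with the same number of states.

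Retuning $k$ entries of $A$ is an update of total order at most $2k$. Apply Theorem 2 with one channel for each pair $(d,i)$, budget $(2k,0)$ and accuracy $\varepsilon/2$. Finally, separate any repeated poles by a perturbation that changes the loss by at most $\varepsilon/2$. ∎
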